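# Minimization modulo branching feature bisimulation: states, transitions and their trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belder, ter Beek and de Vink studied the minimization of feature transition systems (FTS) modulo a restricted, coherent form of branching feature bisimulation. We remove the restriction. The least number of states of an equivalent FTS is the largest number of states $\mu$ of a reduced product, and a canonical FTS attains it. Minimizing the number of transitions is NP-hard, but we come within a factor $O(\log\mu)$ of a lower bound $\nu$. We also determine the worst-case trade-off: for each fixed integer $c\ge0$, with $(1+o(1))(\mu+c\nu)$ states, $\nu\mu^{2/(c+1)}$ transitions suffice and can be necessary, up to polylogarithmic factors. The constructions take polynomial time when the products are listed. When the products are given by a formula, they take polynomial time with a SAT oracle and produce circuits as guards. The constructions that save transitions introduce silent cycles. The matching lower bounds use growing alphabets and exponentially many products.

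## 1 Introduction

Replacing a model by a smaller one with the same behavior is a standard first step in verification. For a labeled transition system (LTS) and branching bisimilarity [11], one reduced LTS has both the fewest states and the fewest transitions [9], and it can be computed in polynomial time [12].

A software product line comprises many related systems. A feature transition system [5] describes all of them in one graph, whose transitions are guarded by conditions on features. Cordy et al. [6] developed abstractions of FTS based on simulation. Belder, ter Beek and de Vink [2] introduced branching feature bisimilarity and proved that it amounts to branching bisimilarity for every product.

The minimization theorem of [2, Theorem 12] concerns only *coherent* bisimulations, which keep together the products that reach a state. Coherent minimization is shown there to be NP-hard and to miss the true minimum in some cases. The unrestricted problem is suspected to be NP-complete. It is also observed that an FTS with the fewest states need not have the fewest transitions, and only states are pursued.

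In this paper we treat the unrestricted problem for both measures. Reduce every product separately. Let $\mu$ be the largest number of states that occurs, let $\nu_\alpha$ be the largest number of $\alpha$-transitions, and put $\nu=\sum_\alpha\nu_\alpha$. We show that the least number of states is exactly $\mu$. If the products are listed, as they are in the hardness proof of [2], a canonical FTS with $\mu$ states can be computed in polynomial time. If they are given by a formula, the decision problem is coNP-complete. So the suspected NP-completeness would imply $\mathrm P=\mathrm{NP}$ in the first setting and $\mathrm{NP}=\mathrm{coNP}$ in the second. The gain over coherent minimization can be a factor linear in the number of states, already with one feature. We also give a six-state example on which the algorithm of [2] misses the coherent minimum itself.

Transitions take more work. Minimizing their number is NP-hard with one feature, but $O(\nu\log\mu)$ transitions always suffice, while $\nu$ are always needed. Between the two objectives there is a trade-off. For a fixed integer $c\ge 0$, allowing $(1+1/\log_2\mu)(\mu+c\nu)$ states brings the worst-case number of transitions to $\nu\mu^{2/(c+1)}$, up to polylogarithmic factors. The upper bounds use cycles of silent steps, which branching bisimilarity ignores. The matching lower bounds hold for families with growing alphabets and exponentially many products.

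The closest later work known to us concerns conditional transition systems. Beohar et al. [4], extending [1], use a coalgebraic minimization procedure to compute a conditional form of strong bisimilarity. For a single LTS, Costa Martins and Willemse [7] show that minimization modulo weak simulation equivalence is NP-complete. We know of no earlier bounds of the above kind for FTS. Our tools come from switching theory: permutation networks [3, 18], used in the spirit of universal circuits [16], routing through random addresses [17], and Shannon's counting argument [15]. Exponents of a similar shape are known for connectors of bounded depth [8]. Here the depth is free and the number of states is bounded.

Section 2 fixes the definitions. Sections 3 and 4 deal with states and transitions, respectively, and Section 5 with the trade-off. Section 6 makes the comparison with coherent minimization, and Section 7 lists open questions.

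## 2 Branching bisimulation for labeled and feature transition systems

All systems are finite. An LTS has a set of states, an initial state, and transitions $s\xrightarrow{\alpha}s'$, where $\alpha$ is a visible action or the silent action $\tau$. We write $s\Rightarrow s'$ for a possibly empty sequence of $\tau$-transitions.

**Definition 1.** A symmetric relation $R$ on states is a *branching bisimulation* if, whenever $R(s,t)$ and $s\xrightarrow{\alpha}s'$, there are $\hat t,t'$ with $t\Rightarrow\hat t$, $R(s,\hat t)$ and $R(s',t')$, such that $\hat t\xrightarrow{\alpha}t'$, or $\alpha=\tau$ and $\hat t=t'$. States related by such an $R$ are *bisimilar*. Two LTS are bisimilar if their initial states are.

The *reduct* of an LTS has as states the bisimilarity classes of the reachable states. It has a transition $C\xrightarrow{\alpha}D$ whenever a state of $C$ has an $\alpha$-transition into $D$, except when $\alpha=\tau$ and $C=D$. We use the following standard facts.

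**Theorem 2** ([9, 11, 12]). *Every reachable state is bisimilar to its class in the reduct. Two LTS are bisimilar iff their reducts are isomorphic. The reduct can be computed in polynomial time.*

Let $\mathcal F$ be a finite set of features and $\mathcal P\subseteq2^{\mathcal F}$ a non-empty set of products. The characteristic formula of a product $P$ is $\chi(P)$. An FTS $\mathcal S=(S,\theta,s_*)$ assigns to each triple $(s,\alpha,s')$ a *guard* $\theta(s,\alpha,s')$, which is a Boolean expression over $\mathcal F$. The triple counts as a transition if some product satisfies its guard. The *projection* $\mathcal S_P$ is the LTS that keeps the transitions whose guards $P$ satisfies. We say that $P$ *reaches* $s$ if $s$ is reachable in $\mathcal S_P$, and let $\varrho(s)$ be an expression for the set of these products.

We state the definition of [2] with its transfer condition read product by product, as in the proof of [2, Theorem 6].

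**Definition 3.** A *branching feature bisimulation* for FTS $\mathcal S$ and $\mathcal T$ is a symmetric set $R$ of triples $(s,\varphi,t)$, containing $(s_*,\mathit{true},t_*)$, such that for each product $P$ the relation
$$\{(s,t)\mid R(s,\varphi,t)\text{ for some }\varphi\text{ with }P\models\varphi\}$$
is a branching bisimulation between $\mathcal S_P$ and $\mathcal T_P$. If one exists, $\mathcal S$ and $\mathcal T$ are *equivalent*. The relation is *coherent* if, whenever $R(s,\varphi,t)$ with $s$ in $\mathcal S$, every product that reaches $s$ satisfies $\varphi$. In that case $\mathcal T$ is a *coherent equivalent* of $\mathcal S$.

Thus $\mathcal S$ and $\mathcal T$ are equivalent iff $\mathcal S_P$ and $\mathcal T_P$ are bisimilar for all $P\in\mathcal P$.

We distinguish two settings for algorithms. In the *explicit setting*, $\mathcal P$ is given as a list. In the *symbolic setting*, $\mathcal P$ is given by a Boolean expression, and the guards of the output may be Boolean circuits.

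## 3 Minimization of the number of states

**Definition 4.** For an FTS $\mathcal S$, let $\mathcal M_P$ be the reduct of $\mathcal S_P$. Let $\mu$ be the maximum over $P\in\mathcal P$ of the number of states of $\mathcal M_P$. Let $\nu_\alpha$ be the maximum number of $\alpha$-transitions of an $\mathcal M_P$, and let $\nu=\sum_\alpha\nu_\alpha$, with $\tau$ included in the sum.

All states of a reduct are reachable, so $\mu\le\nu+1$.

**Lemma 5.** *Let $\mathcal T$ be equivalent to $\mathcal S$, and let $P\in\mathcal P$. There is a map $\kappa$ from the reachable states of $\mathcal T_P$ onto the states of $\mathcal M_P$, with $x$ bisimilar to $\kappa(x)$, such that:*

*(i) if $x$ is reachable and $x\xrightarrow{\alpha}y$ in $\mathcal T_P$, then $\kappa(x)\xrightarrow{\alpha}\kappa(y)$, or $\alpha=\tau$ and $\kappa(x)=\kappa(y)$;*

*(ii) every transition of $\mathcal M_P$ arises in this way.*

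*Hence $\mathcal T$ has at least $\mu$ states and at least $\nu$ transitions.*

*Proof.* Send each state to its class and apply the isomorphism of Theorem 2. Properties (i) and (ii) restate the definition of the reduct. As $\kappa$ is onto for every $P$, there are at least $\mu$ states. For each $\alpha$, property (ii) for a product attaining $\nu_\alpha$ gives $\nu_\alpha$ distinct $\alpha$-transitions of $\mathcal T$. ∎

In particular, $\mu$ and $\nu$ are at most the numbers of states and transitions of $\mathcal S$. To attain $\mu$, we let all products draw their states from a common set. The classical method of ordered color refinement makes the choice canonical.

**Lemma 6.** *The $k$ states of a reduct can be numbered $1,\dots,k$ in polynomial time, so that the initial state gets number 1 and isomorphisms preserve the numbering.*

*Proof.* Fix an order on the actions. Give the initial state color 1 and all other states color 2. The signature of a state $u$ is its color, followed by the sorted set of pairs $(\alpha,\text{color of }v)$ with $u\xrightarrow{\alpha}v$. Recolor each state by the lexicographic rank of its signature among the distinct signatures, and repeat.

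Each round refines the partition into colors, so it is stable after at most $k$ rounds. A stable partition is a strong bisimulation. Distinct states of a reduct are not bisimilar, so all colors then differ. The initial state keeps color 1, and no step depends on the names of the states. ∎

The minimization algorithm computes the reducts $\mathcal M_P$, numbers them by Lemma 6, and returns $\mathcal S_{\min}=(\{1,\dots,\mu\},\theta_{\min},1)$, where
$$\theta_{\min}(i,\alpha,j)=\bigvee\{\chi(P)\mid P\in\mathcal P,\ i\xrightarrow{\alpha}j\text{ in }\mathcal M_P\}.$$

**Theorem 7.** *Let $\mathcal S$ be an FTS.*

*(a) $\mathcal S_{\min}$ is equivalent to $\mathcal S$, and no equivalent FTS has fewer states. It has at most $\nu\mu^2$ transitions.*

*(b) An FTS $\mathcal T$ is equivalent to $\mathcal S$ iff $\mathcal T_{\min}$ and $\mathcal S_{\min}$ have the same states and their corresponding guards hold for the same products.*

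*(c) In the explicit setting, $\mathcal S_{\min}$ can be computed in polynomial time.*

*(d) In the symbolic setting, one can compute in polynomial time an FTS that becomes $\mathcal S_{\min}$, up to equivalence of guards on $\mathcal P$, when the states reached by no product are deleted. Given $k$, deciding whether $\mathcal S$ has an equivalent with at most $k$ states is coNP-complete.*

*Proof.* (a) The projection of $\mathcal S_{\min}$ for $P$ is $\mathcal M_P$ together with isolated states. This gives equivalence, and Lemma 5 gives minimality. At most $\nu$ actions occur, each on at most $\mu^2$ transitions.

(b) By Theorem 2 and Lemma 6, both conditions say that the numbered reducts of $\mathcal S_P$ and $\mathcal T_P$ are equal for every $P$.

(c) One reduction and one numbering are needed per product.

(d) Given $\mathcal S$, a set $P\subseteq\mathcal F$ and $i,j\le|S|$, one can decide in polynomial time whether $i\xrightarrow{\alpha}j$ in the numbered reduct of $\mathcal S_P$. The standard translation of polynomial-time algorithms into circuits yields, in polynomial time, a circuit in the features for this predicate. Use these circuits as guards on $\{1,\dots,|S|\}$. The states reached by some product are exactly $1,\dots,\mu$.

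A product whose reduct has more than $k$ states certifies $\mu>k$, so the decision problem is in coNP. For hardness, let $\mathcal P=2^{\mathcal F}$ and take a single $a$-transition, guarded by $\varphi$, from the initial state to a second state. Then $\mu\le1$ iff $\varphi$ is unsatisfiable. ∎

For the four-state example of [2, Figure 5], the algorithm returns the two-state FTS that is shown there to escape coherent minimization.

There is a reason for using circuits in (d). Take states $1,\dots,n$ with initial state 1 and $\mathcal P=2^{\mathcal F}$. Guard each $\tau$-transition from $i$ to $j\ne1$ by a feature of its own. Add, with guard $\mathit{true}$, a $\tau$-transition from every state to 1 and an $a$-loop at $n$. In each projection the reachable states are strongly connected by $\tau$-transitions, so $\mu=1$. The guard of the $a$-loop in a one-state equivalent then expresses directed reachability from 1 to $n$. Expressions of polynomial size for it would place NL in non-uniform $\mathrm{NC}^1$.

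## 4 Minimization of the number of transitions

Unlike $\mu$, the bound $\nu$ is not always attained, and it is hard to tell when it is.

**Theorem 8.** *In the explicit setting, deciding whether an FTS has an equivalent with at most $k$ transitions is NP-complete. It is NP-hard already for one feature and $k=\nu$.*

*Proof.* For membership we may assume that $k$ is less than the number of transitions of the input. Guess an FTS with at most $k+1$ states and $k$ transitions, with a set of products for each transition, and compare the projections.

For hardness, let $G$ be a directed graph on $\{1,\dots,n\}$ with arc set $E$, in which every vertex is reachable from 1. It is NP-hard to decide whether a Hamiltonian path starts at 1 [10]. Let $\mathcal P=\{\{f\},\varnothing\}$, and let $\mathcal S$ have states $1,\dots,n$ and initial state 1. The projection for $\{f\}$ has an $a$-transition for each arc and a $b_v$-loop at each vertex $v$. The projection for $\varnothing$ is the path $1\xrightarrow{a}\cdots\xrightarrow{a}n$. Both are their own reducts, so $\nu=|E|+n$.

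Given a Hamiltonian path from 1, take $\mathcal S_{\{f\}}$, guard the arcs of the path by $\mathit{true}$, and guard everything else by $f$. This is an equivalent FTS with $\nu$ transitions.

Conversely, let $\mathcal T$ be an equivalent with at most $\nu$ transitions, and apply Lemma 5 to $\{f\}$. By (ii), the transitions of $\mathcal T$ correspond bijectively under $\kappa$ to those of $\mathcal M_{\{f\}}$. In particular none is silent, so every state $x$ with $\kappa(x)=v$ has an outgoing $b_v$-transition. There is only one $b_v$-transition, so $\kappa$ is injective and the $a$-transitions of $\mathcal T$ form a copy of $G$. Now $\mathcal T_\varnothing$ has a path of $n-1$ $a$-transitions from its initial state, and no longer one. This path cannot repeat a state, so it is Hamiltonian. ∎

To obtain few transitions, we represent one state of a product by a connected set of states, as in a graph minor.

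**Definition 9.** An *embedding* of an LTS $\mathcal M$ in an LTS $\mathcal H$ assigns pairwise disjoint non-empty sets $V_u$ of states of $\mathcal H$ to the states $u$ of $\mathcal M$, such that:

- the initial state of $\mathcal H$ lies in the set assigned to the initial state of $\mathcal M$;
- each $V_u$ is strongly connected by $\tau$-transitions within $V_u$;
- for each transition $u\xrightarrow{\alpha}v$, some $\alpha$-transition of $\mathcal H$ leads from $V_u$ to $V_v$.

We call $\mathcal H$ a *host* for $\mathcal S$ if every $\mathcal M_P$ embeds in it.

**Lemma 10.** *The transitions of a host for $\mathcal S$ can be guarded so that the resulting FTS is equivalent to $\mathcal S$.*

*Proof.* For a product $P$, let $\mathcal H_P$ keep the $\tau$-transitions within the sets $V_u$ and one chosen transition for each transition of $\mathcal M_P$. Relate $u$ to all states of $V_u$.

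A state of $V_u$ answers $u\xrightarrow{\alpha}v$ by moving silently within $V_u$ to the chosen transition and taking it. A transition of $\mathcal H_P$ from a state of $V_u$ is either silent within $V_u$, in which case $u$ stands still, or it was chosen for a transition of $u$, which answers it. So $\mathcal H_P$ is bisimilar to $\mathcal M_P$. Guard each transition by the disjunction of those $\chi(P)$ for which $\mathcal H_P$ keeps it. ∎

Our hosts depend on $\mathcal S$ only through $\mu$ and the $\nu_\alpha$, and both hosts and embeddings are found in polynomial time. In the explicit setting the resulting FTS is therefore computed in polynomial time. In the symbolic setting, $\mu$ and the $\nu_\alpha$ are found by binary search with a SAT oracle, after which the guards are obtained as circuits, as in Theorem 7(d). We refer to these two guarantees together by calling the FTS *efficiently computable*.

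Two conventions serve both constructions. To *join* two states is to add $\tau$-transitions between them in both directions. A *slot* is a pair $e=(\alpha,i)$ with $1\le i\le\nu_\alpha$, so there are $\nu$ slots. For a given $P$, we assign the transitions of $\mathcal M_P$ injectively to slots with the same action. A slot $e$ that receives $u\xrightarrow{\alpha}v$ is *used*, and its *ends* are $e^-=u$ and $e^+=v$.

We need the Beneš network [3, 18]. For each power of two $N\ge2$, this is a graph with $O(N\log N)$ vertices and edges, including $N$ inputs and $N$ outputs. For every bijection from inputs to outputs, vertex-disjoint paths connecting each input to its image exist and can be found in polynomial time.

**Theorem 11.** *Every FTS with $\mu\ge2$ has an efficiently computable equivalent with $O(\nu\log\mu)$ states and transitions. Its number of transitions is within a factor $O(\log\mu)$ of the minimum.*

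*Proof.* The host has states $1,\dots,\mu$, called hubs, and hub 1 is initial. For each slot $e$ with action $\alpha$, it has two further states $p_e^-,p_e^+$, called ports, and the transition $p_e^-\xrightarrow{\alpha}p_e^+$.

Divide the ports into $\lceil2\nu/\mu\rceil$ groups of at most $\mu$. For each group take a Beneš network with $2\mu\le N<4\mu$, and turn its edges into joins. Identify the hubs and the ports of the group with distinct inputs. Arrange the outputs in a row and join neighboring outputs. Since $\mu\le2\nu$, there are at most $4\nu/\mu$ networks, and the total size is $O(\nu\log\mu)$.

Fix $P$. Let state $u$ of the numbered reduct $\mathcal M_P$ own hub $u$ and every port $p_e^\sigma$ of a used slot with $e^\sigma=u$. In each network, route a bijection that sends the inputs of each owner to consecutive outputs. Let $V_u$ be the union of the paths starting at inputs owned by $u$.

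Paths in one network are disjoint, and different networks share only the hubs. In every network, hub $u$ lies on the path that starts there. So the sets $V_u$ are disjoint. Within each network the paths of $u$ are connected through their consecutive outputs, and one of them contains hub $u$. So $V_u$ is strongly connected. The transitions between ports supply the last condition of Definition 9. Lemmas 10 and 5 finish the proof. ∎

If $\mu=1$, then $\mathcal S_{\min}$ has $\nu$ transitions and is optimal in both measures.

## 5 The trade-off between states and transitions

Theorem 7 uses no auxiliary states, while Theorem 11 uses $O(\log\mu)$ of them per slot. We now allow about $c$ per slot. The two ends of a slot can be chosen in $\mu^2$ ways, and a path through $c$ auxiliary states has $c+1$ steps. We will arrange that each step selects among about $\mu^{2/(c+1)}$ alternatives.

Collisions between paths are controlled by the following Chernoff bound, made constructive by Raghavan's method [14].

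**Lemma 12.** *Let $U$ and $Z\ne\varnothing$ be finite sets, and let $0<\eta\le1$ be rational. For $1\le j\le J$, let $U_j\subseteq U$ and $Z_j\subseteq Z$, and let $x_j$ be a rational number with*
$$x_j\ge|U_j||Z_j|/|Z|\qquad\text{and}\qquad x_j\ge3\eta^{-2}\ln(2J).$$
*Then one can find in polynomial time a map $h:U\to Z$ such that $X_j=|\{u\in U_j\mid h(u)\in Z_j\}|$ is at most $(1+\eta)x_j$ for all $j$.*

*Proof.* Put $K_j=\lfloor(1+\eta)x_j\rfloor+1$. Discard the indices with $K_j>|U|$, for which the claim is trivial, and let $\Phi=\sum_j(1+\eta)^{X_j-K_j}$. For a uniformly random $h$,
$$\mathbb E\,(1+\eta)^{X_j}=(1+\eta|Z_j|/|Z|)^{|U_j|}\le\exp(\eta x_j).$$
As $(1+\eta)\ln(1+\eta)-\eta\ge\eta^2/3$, we get $\mathbb E\,\Phi\le\sum_j\exp(-\eta^2x_j/3)\le1/2$.

Fix the values of $h$ one at a time, never increasing the conditional expectation of $\Phi$. This expectation is a sum of products of rationals and can be computed exactly in polynomial time. At the end $\Phi<1$, so $X_j<K_j$ for all $j$. ∎

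**Theorem 13.** *Fix an integer $c\ge0$. For rational $0<\varepsilon\le1$, every FTS with $\mu\ge2$ has an efficiently computable equivalent with at most $(1+\varepsilon)(\mu+c\nu)$ states and*
$$O_c\bigl(\nu\,\mu^{2/(c+1)}\,\varepsilon^{-4}\log^2(\nu+1)\bigr)$$
*transitions.*

*Proof.* Put $\eta=\varepsilon/3$ and $L=\lceil3\eta^{-2}\rceil\cdot\lceil\log_2(2(c+1)(\nu+1))\rceil$. Note that $L\ge9/\eta$. It suffices to achieve $O_c(\nu\mu^{2/(c+1)}L^2)$ transitions. If $c=0$ or $\mu<L$, then $\mathcal S_{\min}$ does so by Theorem 7(a). Assume $c\ge1$ and $\mu\ge L$.

*Parameters.* Let
$$d=\lfloor(\mu/L)^{1/(c+1)}\rfloor,\qquad Z=\{1,\dots,d\}^{c+1},\qquad\lambda=\mu/|Z|,$$
$$G=\lfloor(\nu+1)/\mu\rfloor,\qquad\ell=\lceil(\nu+1)/(G|Z|)\rceil.$$
Then $d,G\ge1$ and $L\le\lambda\le2^{c+1}L$. Since $\mu\le(\nu+1)/G<2\mu$, we have $\lambda\le\ell\le3\lambda$. Moreover $G|Z|\le(\nu+1)/L$ and $\nu+1\ge L$, so
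$$G|Z|\ell\le\nu+1+\frac{\nu+1}{L}\le\nu+\frac{4\nu}{L}\le(1+\eta)\nu.\tag{1}$$
Give each slot $e$ a key $(g_e,w_e)\in\{1,\dots,G\}\times Z$, using no key more than $\ell$ times. The keys do not depend on the product.

*The host.* Let $c^-=\lfloor c/2\rfloor$ and $c^+=\lceil c/2\rceil$, so that $c^-+c^+=c$ and $2c^\pm\le c+1$. Apart from a separate initial state, the states form disjoint *bundles*.

- For each $z\in Z$ there is a bundle $B(z)$ of $\lfloor(1+\eta)\lambda\rfloor$ states.
- For each sign $\sigma\in\{-,+\}$, level $1\le i\le c^\sigma$, index $1\le g\le G$ and $z\in Z$, there is a bundle $B^\sigma_{i,g}(z)$ of $\lfloor(1+\eta)\ell\rfloor$ states.

At level 0 we write $B^\sigma_{0,g}(z)=B(z)$ for all $\sigma$ and $g$. The transitions are given by three rules.

1. The initial state is joined to all states of all $B(z)$.
2. For $i\ge1$, all states of $B^\sigma_{i,g}(z)$ are joined to all states of $B^\sigma_{i-1,g}(z')$ whenever $z$ and $z'$ agree outside positions $2i-1$ and $2i$.
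3. For each slot $e$ with action $\alpha$, there are $\alpha$-transitions from all states of $B^-_{c^-,g_e}(z)$ to all states of $B^+_{c^+,g_e}(z')$ whenever $z$ agrees with $w_e$ in the first $2c^-$ positions and $z'$ agrees with $w_e$ in the first $2c^+$ positions.

*Its size.* By (1) and $1\le\eta\mu$, the number of states is at most
$$1+(1+\eta)\mu+c(1+\eta)G|Z|\ell\le(1+\eta)^2(\mu+c\nu)\le(1+\varepsilon)(\mu+c\nu).$$
Rule 1 contributes $O(\mu)$ transitions. Rule 2 concerns $cG|Z|d^2=O_c(\nu d^2)$ pairs of bundles. Rule 3 concerns $d^{\,c+1-2c^-}d^{\,c+1-2c^+}=d^2$ pairs of bundles per slot. Each bundle has $O_c(L)$ states, so there are $O_c(\nu d^2L^2)$ transitions. Finally, $d^2\le\mu^{2/(c+1)}$.

*The embedding.* Fix $P$, let $U$ be the set of states of $\mathcal M_P$, and consider a map $h:U\to Z$. Each $u\in U$ *visits* the bundle $B(h(u))$. For every used slot $e$, sign $\sigma$ and level $0\le i\le c^\sigma$, the end $e^\sigma$ also visits $B^\sigma_{i,g_e}(z)$, where $z$ takes its first $2i$ letters from $w_e$ and its other letters from $h(e^\sigma)$. For $i=0$ this is again $B(h(e^\sigma))$.

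Consider a bundle $B^\sigma_{i,g}(z)$ with $i\ge1$. Let $U'$ consist of the ends $e^\sigma$ of those used slots for which $g_e=g$ and $w_e$ agrees with $z$ in the first $2i$ positions. Let $Z'$ consist of the words that agree with $z$ in the other positions. Neither set depends on $h$. The visitors of the bundle are exactly the $u\in U'$ with $h(u)\in Z'$, and
$$|U'||Z'|/|Z|\le\ell\,d^{\,c+1-2i}\cdot d^{\,2i}/d^{\,c+1}=\ell.$$
For a bundle $B(z)$, take $U'=U$ and $Z'=\{z\}$, which gives the bound $\lambda$.

There are $(1+cG)|Z|\le(c+1)(\nu+1)$ bundles, and $\lambda,\ell\ge L$. So Lemma 12 yields an $h$ for which no bundle has more visitors than states. Give each visitor of a bundle one state of that bundle, with distinct visitors getting distinct states. A visitor uses this state for all slots that bring it there. Let $V_u$ consist of the states given to $u$, together with the initial state of the host if $u$ is initial. These sets are disjoint and non-empty.

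If a slot makes $u$ visit a bundle at level $i\ge1$, it also makes $u$ visit a bundle at level $i-1$ whose word differs at most in positions $2i-1$ and $2i$. By rule 2 the two states given to $u$ are joined. Together with rule 1, this connects every state of $V_u$, within $V_u$, to the state given to $u$ in $B(h(u))$. For each used slot $e$, rule 3 provides the required transition from $V_{e^-}$ to $V_{e^+}$. Hence $\mathcal M_P$ embeds, and Lemma 10 applies. ∎

The following lower bound holds for all equivalent FTS, whether or not they come from a host and however large their guards are.

**Theorem 14.** *For $k\ge2$ and $q\ge1$ there is an FTS $\mathcal S_{k,q}$ with $q+1$ actions, $k^{2q}$ products, $\mu=k$ and $\nu=q+k-1$, such that every equivalent FTS with $n$ states and $m$ transitions satisfies*
$$m\ge2q\log_2k\qquad\text{and}\qquad m\ge(n+q)\Bigl(\tfrac13\,k^{2q/(n+q)}-1\Bigr).$$

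*Proof.* The states are $1,\dots,k$, and 1 is initial. For $i<k$ there is an $a$-transition from $i$ to $i+1$ with guard $\mathit{true}$. For $1\le j\le q$ and all states $u,v$, there is a $b_j$-transition from $u$ to $v$ guarded by a feature $f_{j,u,v}$. A product contains exactly one such feature for each $j$. In a projection, each state is identified by the length of its longest $a$-path. So each projection is its own reduct, which gives $\mu$ and $\nu$. We keep the names $1,\dots,k$ for its states.

Let $\mathcal T$ be an equivalent FTS. Fix $P$ and take $\kappa$ from Lemma 5. On the reachable part of $\mathcal T_P$, a $\tau$-transition preserves $\kappa$ and an $a$-transition increases it by one. From each reachable $x$ with $\kappa(x)<k$ there is a path consisting of $\tau$-transitions followed by one $a$-transition. Select the first transition of a shortest such path. For each $j$, also select one transition that $\kappa$ maps to the $b_j$-transition of $\mathcal M_P$. The set $E_P$ of selected transitions has at most $t=n+q$ elements.

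We claim that $E_P$ determines $P$. Start at either end $x$ of the selected $b_j$-transition, and follow selected $\tau$- and $a$-transitions for as long as possible. Each state has at most one of these, so the walk depends only on $E_P$. Each $\tau$-step decreases the distance to an $a$-transition. The walk therefore ends in a state with $\kappa=k$, after exactly $k-\kappa(x)$ $a$-steps. Thus $E_P$ determines $\kappa$ at both ends, and with it the feature that $P$ contains for $j$.

So $\mathcal T$ has at least $k^{2q}$ different sets of at most $t$ transitions. This gives $k^{2q}\le2^m$ and
$$k^{2q}\le\sum_{i\le t}\binom mi\le\binom{m+t}{t}\le\bigl(3(1+m/t)\bigr)^t.$$
The two bounds follow by rearranging. ∎

**Corollary 15.** *Consider the FTS $\mathcal S_{k,q}$.*

*(a) If $q\ge k$, every equivalent has at least $\nu\log_2\mu$ transitions.*

*(b) Fix an integer $c\ge0$. If $k$ is sufficiently large and $q\ge k\log_2k$, every equivalent with at most $(1+1/\log_2\mu)(\mu+c\nu)$ states has $\Omega(\nu\mu^{2/(c+1)})$ transitions.*

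*Proof.* In both cases $\nu\le2q$, and this gives (a). For (b), put $\delta=1/\log_2k$. Then $\mu\le\delta q$ and $\nu\le(1+\delta)q$, so $n+q\le(1+\delta)^2(c+1)q$. Hence
$$\frac{2q}{n+q}\ge\frac{2(1-2\delta)}{c+1}\ge\frac2{c+1}-4\delta.$$
As $k^{4\delta}=16$, Theorem 14 yields $m\ge q\,(k^{2/(c+1)}/48-1)$. ∎

Thus, as a function of $\mu$ and $\nu$, the size bound of Theorem 11 is optimal up to a constant. Theorem 13 with $\varepsilon=1/\lceil\log_2\mu\rceil$ is optimal up to a factor $O_c(\log^4\mu\log^2\nu)$.

The case $c=0$ shows what insisting on the fewest states can cost. For $q=\lceil k\log_2k\rceil$, Theorem 11 gives an equivalent of $\mathcal S_{k,q}$ with $O(k\log^2k)$ states and transitions. Yet every equivalent with the least number of states has $\Omega(k^3\log k)$ transitions.

## 6 Comparison with coherent minimization

The reduction from graph coloring in [2, Theorem 8] uses one feature and one product per vertex. We show that a single feature suffices, on instances whose unrestricted minimum is constant. The state $x$ below acts like an unspecified entry of an incompletely specified machine, for which minimization is NP-hard as well [13]. Throughout this section $\mathcal P=\{\{f\},\varnothing\}$.

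**Theorem 16.** *Given a graph $(V,E)$ with $E\ne\varnothing$ and chromatic number $\gamma$, one can construct in polynomial time an FTS with one feature, $n=|V|+4$ states and $\mu=3$, whose smallest coherent equivalent has $\gamma+3$ states. Hence the coherent minimum can be $n-1$ while $\mu=3$, and it is NP-hard to approximate within $n^{1-\delta}$ for any fixed $0<\delta<1$.*

*Proof.* The states are the initial state $r$, states $x,y_0,y_1$, and $s_v$ for $v\in V$. With guard $\neg f$ we have $r\xrightarrow{b}y_1\xrightarrow{b}y_0$. With guard $f$ we have $r\xrightarrow{b}s_v$ for all $v$, and one $a_u$-transition from $s_v$ for all $u,v\in V$. This transition leads to $y_0$ if $u=v$, to $y_1$ if $uv\in E$, and to $x$ otherwise. Both reducts have three states.

Given a coloring, take as states $\{r\}$, $Y_0=\{y_0,x\}$, $Y_1=\{y_1,x\}$, and a state $\{s_v\mid v\in C\}$, written $C$, for each color class $C$. With guard $\neg f$, let $\{r\}\xrightarrow{b}Y_1\xrightarrow{b}Y_0$. With guard $f$, let $\{r\}\xrightarrow{b}C$, and let $C\xrightarrow{a_u}Y_0$ if $u\in C$ and $C\xrightarrow{a_u}Y_1$ otherwise. As $C$ is independent, this target contains the $a_u$-successor of every $s_v$ with $v\in C$. So the triples $(s,\varrho(s),B)$ with $s\in B$, and their converses, form a coherent bisimulation.

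Conversely, let $\mathcal T$ be a coherent equivalent. Each of $r,y_0,y_1,s_v$ is reached by $\{f\}$, so it is related to some state of $\mathcal T$. By coherence, two states related to the same state of $\mathcal T$ are bisimilar in every product that reaches both. So $r,y_0,y_1$ require three distinct states, none of which is related to an $s_v$.

Suppose $uv\in E$ and both $s_u$ and $s_v$ are related to $t$. In the product $\{f\}$, the step $s_u\xrightarrow{a_u}y_0$ is answered by a path $t\Rightarrow\hat t\xrightarrow{a_u}t'$ with $y_0$ related to $t'$. Now let $s_v$ answer this path step by step. It has no silent transitions and its only $a_u$-successor is $y_1$, so $y_1$ is related to $t'$ too. This is impossible, since the product $\varnothing$ reaches and distinguishes $y_0$ and $y_1$. Choosing a related state for each $s_v$ therefore colors the graph, and $\mathcal T$ has at least $\gamma+3$ states.

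Complete graphs give the value $n-1$. The last claim follows because, for every fixed $\delta>0$, it is NP-hard to approximate $\gamma$ within $|V|^{1-\delta}$ [19]. ∎

Finally, the optimality claim of [2, Theorem 12] does not hold as stated. None of our results depends on it. Consider the FTS with initial state $r$ and transitions
$$r\xrightarrow{b}s\xrightarrow{a}x,\quad r\xrightarrow{b}t\xrightarrow{a}y\quad\text{(guard }f\text{)},\qquad r\xrightarrow{b}z\xrightarrow{b}y\quad\text{(guard }\neg f\text{)}.$$
Merging the blocks $\{r\}$, $\{s,t,z\}$ and $\{x,y\}$ gives a coherent equivalent with three states.

The algorithm of [2] refines a cover by possibly overlapping blocks, using the labels $(b,f)$, $(a,f)$ and $(b,\neg f)$. For a label $(\alpha,\psi)$ and a block $B'$, a state of this example is *positive* if every product satisfying $\psi$ reaches it and has an $\alpha$-step from it into $B'$. It is *negative* if some such product reaches it and has no such step. A split separates only positive from negative states, and refinement continues until no block contains both. The output is a subcover of the final cover.

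The state $x$ is never positive. The state $z$ is positive only for $(b,\neg f)$, for which $x$ is not negative. So some final block $B'$ contains $x$ and $z$. It does not contain $y$, because $(b,\neg f)$ separates $z$ from $y$. Consequently $(a,f)$ and $B'$ separate $s$ from $t$. Also, $(b,f)$ separates $r$ from $s,t,y$, and $(a,f)$ separates $s$ and $t$ from $y$. The output therefore has at least four states.

The gap is in the proof of [2, Lemma 10], which takes a block of a stable cover that meets $B'$ to be contained in $B'$. Here the block $\{x,y\}$ is not.

## 7 Concluding remarks

We have determined the least number of states of an FTS modulo unrestricted branching feature bisimilarity, approximated the least number of transitions within a logarithmic factor, and found the worst-case exponent of the trade-off for each integer $c\ge0$.

Several questions remain. Corollary 15 shows that the logarithmic factor is unavoidable relative to $\nu$, but it does not exclude a better approximation of the true optimum. Our lower bounds use many actions and products, and the trade-off may be better when either is limited. The hosts contain silent cycles, so Theorems 11 and 13 say nothing about equivalences that preserve divergence. Lastly, like [2], we count states and transitions and do not minimize the guards. We have run no experiments, and it remains to be seen when the smaller graphs lead to faster model checking.
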